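\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Stopping and control under two-sided jumps]{Optimal stopping and control near boundaries under two-sided jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a linear diffusion, a maximum point of the ratio of the reward to the increasing fundamental solution solves the discounted stopping problem below that point. We extend this to L\'evy processes with arbitrary downward jumps and upward jumps of size at most $\Delta$, provided that the reward agrees with a log-concave majorant within distance $\Delta$ of the maximum point. For $\Delta=0$ this condition is void and the diffusion theorem is recovered. For an arbitrary L\'evy process and an upper semicontinuous log-concave reward, monotone or not, we show that the stopping region is an interval. In both situations the value of the one-sided singular control problem is given by reflecting barriers. Its derivative can differ from the stopping value even near the boundary.
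\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be a real L\'evy process, let $r>0$, and let $g:\R\to[0,\infty)$ be upper semicontinuous and not identically zero. This paper concerns the stopping problem
\begin{equation}\label{eq stop}
V(x)=\sup_\tau\E_x\left\{e^{-r\tau}g(X_\tau)\right\}
\end{equation}
and the singular control problem
\begin{equation}\label{eq control}
W(x)=\sup_Z\E_x\left\{\int_0^\infty e^{-rt}g(X_t-Z_t)\circ dZ_t\right\},
\end{equation}
in which a non-decreasing adapted process $Z$ pushes the state downwards. Precise definitions are given in Sections \ref{sec def} and \ref{sec control}.

\subsection{Core of the paper}
Matom\"aki \cite[Theorem 3.2]{Mat} proved the following for a linear diffusion with increasing fundamental solution $\psi$. If $z$ is a global maximum point of $g/\psi$, then
\begin{equation}\label{eq ratio}
V(x)=\frac{g(z)}{\psi(z)}\psi(x),\qquad x\leq z,
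\end{equation}
and the stopping points below $z$ are exactly the maximum points of the ratio. The proof needs the process to land exactly on $z$. With upward jumps both conclusions can fail (Example \ref{ex laplace}).

Our main result, Theorem \ref{thm main}, says what replaces them. Suppose that $X$ can move upwards and that its upward jumps are at most $\Delta$. Suppose also that $g$ agrees on the window $[z-\Delta,z+\Delta]$ with some log-concave majorant. Then there is a single interval $I$, with $z\in I\subset[z-\Delta,z+\Delta]$, such that waiting for $I$ is optimal from every $x\leq z$. The theorem also identifies all stopping points below $z$.

When $\Delta=0$, the condition on $g$ is void, $I=\{z\}$, and we obtain \eqref{eq ratio}. A change of variables then gives \eqref{eq ratio} for all the diffusions of \cite{Mat}. When $\Delta>0$, the condition cannot be waived on any subinterval of the window (Example \ref{ex window}).

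Theorem \ref{thm concave} treats the opposite extreme, with no bound on the jumps. For \emph{every} L\'evy process and \emph{every} log-concave reward, the stopping region is an interval, possibly empty. No monotonicity, smoothness or moment condition is needed. Among compactly supported rewards, only the log-concave ones have this property.

Theorems \ref{thm barrier} and \ref{thm control} are the counterparts for \eqref{eq control}. The identity $W'=V$, which for diffusions survives near the boundary \cite[Proposition 6.2]{Mat}, can be lost there when the process is able to jump over the stopping interval.

Two limitations should be noted. With jumps we reduce \eqref{eq stop} to the choice of one interval, but the hitting distribution of an interval is not always available in closed form. Also, our control results are for L\'evy processes, so they do not cover every diffusion in \cite[Theorem 5.4]{Mat}.

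\subsection{Mathematical background}
The ratio method is due to Beibel and Lerche \cite{BL97,BL00}; see also \cite{CI}. For linear diffusions, problem \eqref{eq stop} is solved on the whole state space in \cite{DK,LZ}.

\subsubsection*{Stopping problem}
Under two-sided jumps, most known solutions have a half-line as the stopping region \cite{DLT,Mor,NS,CST}. The closest result to ours is that of Lin and Yao \cite{LY}, following \cite{HLY}. They show that an \emph{increasing}, right-continuous, log-concave reward leads to a threshold rule for every random walk and L\'evy process. For $r>0$, Theorem \ref{thm concave} removes the monotonicity. The new difficulty is that the process may jump across the stopping region many times before entering it, so that first passage over one level no longer describes the solution.

A verification theorem for a bounded continuation interval is given in \cite{MO}. Egami and Koike \cite{EK} construct the solution by an infinite sequence of maximisations for a broad class of strong Feller processes, including processes with two-sided jumps. Our results instead give the shape of the stopping region in advance.

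The proof of our key lemma combines two known devices. One is the comparison of translated stopping rules through log-concavity, as in \cite{LY}. The other is the subtraction of a constant from the reward, familiar from the theory of Gittins indices \cite{Whi,EF}. What appears to be new is to raise the constant until no stopping point remains below a given state. From then on, rules that stop below that state can be ignored.

\subsubsection*{Singular control problem}
Noba and Yamazaki \cite{NY} prove barrier optimality for general L\'evy processes with convex running costs and proportional control costs. Mordecki, Muler and Oli\'u \cite{MMO} extend this to state-dependent control costs. We have no running cost, and we assume only log-concavity of the marginal reward, so that \eqref{eq control} need not be a concave problem.

We use the representation of a reward through the running maximum. For this idea see \cite{NS,CST} in stopping, \cite{Sex,AM} in singular control, and \cite{CS} for its construction from the ladder height process.

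Section \ref{sec def} fixes the notation. Section \ref{sec main} contains the results on stopping, and Section \ref{sec ex} illustrates them. Section \ref{sec control} treats the control problem, and Section \ref{sec connection} compares the two problems.

\section{The stopping problem and definitions}\label{sec def}

Stopping times refer to the augmented filtration of $X$, and the reward on $\{\tau=\infty\}$ is zero. Since one may always decline to stop, the assumption $g\geq0$ costs no generality.

For a reward $f$ we write $V_f$ for the value and
\[S_f=\{x\mid V_f(x)=f(x)>0\}\]
for the stopping region, and we put $S=S_g$. For a Borel set $I$ let
\[\tau_I=\inf\{t\geq0\mid X_t\in I\},\qquad H_If(x)=\E_x\left\{e^{-r\tau_I}f(X_{\tau_I})\right\}.\]
A function $f\geq0$ is \emph{log-concave} if $\log f$ is concave, the value $-\infty$ being allowed. Intervals need not be closed or bounded.

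We use the following existence theorem; see \cite[Chapter II]{ElK} and \cite{KQ}, and \cite{ELM} for the Markovian form. Let $f\geq0$ be bounded and upper semicontinuous, and let $X$ be a Feller process. Then $e^{-rt}V_f(X_t)$ is the Snell envelope of $e^{-rt}f(X_t)$, the time
\[D=\inf\{t\geq0\mid V_f(X_t)=f(X_t)\}\]
is optimal, and $V_f(X_D)=f(X_D)$ on $\{D<\infty\}$. These references require upper semicontinuity in expectation along stopping times. It holds here because $X$ is right-continuous and quasi-left-continuous and $r>0$. In particular,
\begin{equation}\label{eq D}
V_f(x)=\E_x\left\{e^{-rD}f(X_D);\,X_D\in S_f\right\}.
\end{equation}

Let $\kappa(\theta)=\log\E_0\{e^{\theta X_1}\}$. Suppose that the paths of $X$ are not a.s.\ non-increasing and that the upward jumps are at most $\Delta<\infty$. Then $\kappa$ is finite and convex on $[0,\infty)$ and tends to infinity, so $\kappa(\Phi)=r$ for exactly one $\Phi>0$. We put
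\[\psi(x)=e^{\Phi x},\qquad M=\{x\in\R\mid x\text{ is a global maximum point of }g/\psi\}.\]
The set $M$ is closed by upper semicontinuity.

From a starting point $x\leq w$, the position at $\tau_{[w,\infty)}$ or at $\tau_{(w,\infty)}$ lies in $[w,w+\Delta]$. The martingale $e^{-rt}\psi(X_t)$ is therefore bounded up to $\tau_{(w,\infty)}$, and it tends to zero if that time is infinite. Thus, for all $x$,
\begin{equation}\label{eq mart}
\E_x\left\{e^{-r\tau}\psi(X_\tau)\right\}\leq\psi(x),\quad\text{with equality if }\tau\leq\tau_{(w,\infty)}\text{ for some }w.
\end{equation}

The following assumption is in force only where we say so.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item The paths of $X$ are not a.s.\ non-increasing, and the upward jumps are at most $\Delta\in[0,\infty)$.
\item The point $z$ belongs to $M$.
\item There is an upper semicontinuous log-concave function $G\geq g$ such that $G=g$ on $[z-\Delta,z+\Delta]$.
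\end{enumerate}
\end{assumption}

We then write $c=g(z)/\psi(z)$. Replacing $G$ by $G\wedge c\psi$, we always take $G\leq c\psi$.

Condition (iii) can itself be checked with ratios. It holds if each point of the window is a global maximum point of $g(x)/e^{\theta x}$ for some $\theta$: take for $G$ the infimum of all exponential majorants of $g$. If $\Delta=0$, it always holds, with $G=c\psi$.

\section{Optimal stopping near boundaries}\label{sec main}
We work at the lower boundary. Statements for the upper boundary follow on replacing $X$ by $-X$ and $g(x)$ by $g(-x)$.

\subsection{Main results}
The first step is to show that stopping points propagate towards the maximum of the reward.

\begin{lemma}\label{lem key}
Let $m\in(-\infty,\infty]$. Let $f\geq0$ be bounded, upper semicontinuous, non-decreasing and log-concave on $\{x\leq m\}$, and non-increasing on $\{x\geq m\}$. If $x\leq m$ and $S_f$ meets $(-\infty,x]$, then $x\in S_f$.
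\end{lemma}

\begin{proof}
For $k\geq0$ put $f_k=(f-k)^+$. Since $s\mapsto\log(e^s-k)$ is increasing and concave, $f_k$ satisfies the same hypotheses as $f$. With $x$ fixed, define
\begin{align*}
U_k&=\sup_\tau\E_x\left\{e^{-r\tau}f_k(X_\tau);\,X_\tau>x\right\},\\
K&=\{k\geq0\mid S_{f_k}\text{ meets }(-\infty,x]\}.
\end{align*}
Then $0\in K$. Moreover $K\subset[0,f(x))$, because $f\leq f(x)$ to the left of $x$. By \eqref{eq D},
\begin{equation}\label{eq out}
V_{f_k}(x)=U_k\qquad\text{for }k\geq0,\ k\notin K.
\end{equation}
We claim that
\begin{equation}\label{eq in}
U_k\leq f(x)-k\qquad\text{for }k\in K.
\end{equation}

Let $k\in K$, choose $y\leq x$ in $S_{f_k}$, and put $\delta=x-y$. We first check that
\begin{equation}\label{eq four}
f_k(v)f_k(x)\geq f_k(u)f_k(y)\qquad\text{if }u>x\text{ and }u-\delta\leq v\leq u.
\end{equation}
If $v\geq m$, this follows from $f_k(v)\geq f_k(u)$ and $f_k(x)\geq f_k(y)$. If $v<m$, put $u'=u\wedge m$. The points $x$ and $u'-\delta$ lie in $[y,u']$ and have sum $y+u'$. Monotonicity and log-concavity give
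\[f_k(v)f_k(x)\geq f_k(u'-\delta)f_k(x)\geq f_k(u')f_k(y)\geq f_k(u)f_k(y).\]

Now let $X^x$ and $X^y$ start from $x$ and $y$ and have the same increments. Of this coupling we use only that
\begin{equation}\label{eq flow}
0\leq X^x_t-X^y_t\leq x-y\qquad\text{for all }t.
\end{equation}
Apply \eqref{eq four} with $u=X_\tau^x$ and $v=X_\tau^y$ on $\{X_\tau^x>x\}$. Discounting, taking expectations and maximising over $\tau$, we get
\[U_kf_k(y)\leq V_{f_k}(y)f_k(x)=f_k(y)f_k(x).\]
As $f_k(y)>0$, this proves \eqref{eq in}.

Finally, let $\varepsilon>0$. Since $K$ is non-empty and bounded, there is $k\in K$ with $k'=k+\varepsilon\notin K$. From $f\leq k'+f_{k'}$, \eqref{eq out} and \eqref{eq in},
\[V_f(x)\leq k'+V_{f_{k'}}(x)=k'+U_{k'}\leq k'+U_k\leq f(x)+\varepsilon.\]
Hence $V_f(x)=f(x)>0$.
\end{proof}

The lemma settles the log-concave case on the whole line.

\begin{theorem}\label{thm concave}
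Let $X$ be any L\'evy process and let $g$ be log-concave.
\begin{enumerate}[(A)]
\item The stopping region $S$ is an interval, possibly empty.
\item For all $x$ one has $V(x)=\sup_{p\leq q}H_{[p,q]}g(x)$, both sides being allowed to be infinite.
\item If $S\neq\emptyset$, which is always so for bounded $g$, then $V=H_Sg$.
\end{enumerate}
\end{theorem}

\begin{proof}
By upper semicontinuity and log-concavity, $g$ either attains its maximum or is monotone. So there is $m\in[-\infty,\infty]$ such that $g$ is non-decreasing on $\{x\leq m\}$ and non-increasing on $\{x\geq m\}$.

\emph{Bounded $g$.} Let $y_1<x<y_2$ with $y_1,y_2\in S$. If $x\leq m$, then $x\in S$ by Lemma \ref{lem key}. If $x>m$, apply the lemma to $-X$. This proves (A).

For an interval $I\subset S$ we have $D\leq\tau_I$, with equality on $\{X_D\in I\}$. Therefore
\[V(x)\geq H_Ig(x)\geq\E_x\left\{e^{-rD}g(X_D);\,X_D\in I\right\}.\]
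By \eqref{eq D}, $S\neq\emptyset$, and the choice $I=S$ gives (C). Letting compact intervals increase to $S$ gives (B).

\emph{Unbounded $g$.} Now $g$ is monotone, and by symmetry we may take it non-decreasing. It is then right-continuous, and $V$ is non-decreasing by \eqref{eq flow}. Let $V_n$ and $S_n$ be the value and stopping region of $g\wedge n$. Monotone convergence gives $V_n\uparrow V$, and hence (B).

By Lemma \ref{lem key} with $m=\infty$, each $S_n$ is an upper half-line or $\R$. Since $V_n\leq V_{n+1}\wedge n\leq V\wedge n$, we have $S\subset S_{n+1}\subset S_n$. Since $V_n\uparrow V$, it follows that $S=\bigcap_nS_n$. This proves (A).

For (C) we may assume that $a=\inf S$ is finite. Then $\inf S_n\uparrow a$. Put $T_n=\tau_{S_n}\leq\tau_S$. If $X_{T_n}>a$, then $T_n=\tau_S$. Otherwise $g(X_{T_n})\leq g(a)$, while $g(X_{\tau_S})\geq g(a)$ on $\{\tau_S<\infty\}$. By the bounded case,
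\[V_n(x)\leq\E_x\left\{e^{-rT_n}g(X_{T_n})\right\}\leq H_Sg(x)+g(a)\,\E_x\left\{e^{-rT_n}-e^{-r\tau_S}\right\}.\]
If $g(a)=0$, we are done. If $g(a)>0$, then $V(a)\leq V(a+)=g(a+)=g(a)$, so $S=[a,\infty)$. Let $T=\lim T_n$. Quasi-left-continuity gives $X_T=\lim X_{T_n}\geq a$ on $\{T<\infty\}$. Thus $T=\tau_S$, and the last term in the display tends to zero.
\end{proof}

We now turn to the main result, in which $g$ need not be log-concave or even unimodal.

\begin{theorem}\label{thm main}
Let Assumption \ref{ass} hold. There is an interval $I\subset S$, with $z\in I\subset[z-\Delta,z+\Delta]$, that has the following properties.
\begin{enumerate}[(A)]
\item For every $x\leq z$,
\[V(x)=H_Ig(x)=\max_JH_Jg(x),\]
where $J$ runs over the intervals with $z\in J\subset[z-\Delta,z+\Delta]$. Moreover, $\tau_{I\cup M'}$ is optimal at $x$ for every Borel set $M'\subset M$.
\item One has $M\subset S$. A point $x\leq z$ belongs to $S$ if and only if $x\in I\cup M$.
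\item If $\Delta=0$, then $I=\{z\}$ and \eqref{eq ratio} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq mart}, $V\leq V_G\leq c\psi$. Hence $M\subset S\cap S_G$. By Theorem \ref{thm concave}, $S_G$ is an interval and $V_G=H_{S_G}G$. Put
\[w=z-\Delta,\qquad I=S_G\cap[w,z+\Delta].\]
On $I$ we have $g\leq V\leq V_G=G=g$, so $z\in I\subset S$. The ratio $R=G/\psi$ is log-concave and has its maximum $c$ at $z$. There are two cases.

\emph{Case 1: $R(w)=c$.} Then $[w,z]\subset M\cap I$. From $x\leq z$ the process enters $[w,\infty)$ at a point of $[w,z]$, so $\tau_I=\tau_{[w,\infty)}$. For $\tau=\tau_{I\cup M'}=\tau_I\wedge\tau_{M'}$ we have $X_\tau\in M$ on $\{\tau<\infty\}$, because $M$ is closed. By \eqref{eq mart} this rule yields $c\psi(x)$. Thus $V=c\psi$ on $(-\infty,z]$, and (A) and (B) follow. This case includes $\Delta=0$, so (C) is proved as well.

\emph{Case 2: $R(w)<c$.} If $x<w$ and $G(x)>0$, log-concavity gives $R(x)<R(w)$. Also $R\geq R(w)$ on $[w,z]$. By \eqref{eq mart},
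\[V_G(x)\geq H_{[w,\infty)}G(x)\geq R(w)\psi(x)>G(x).\]
Hence $S_G\subset[w,\infty)$.

We claim that $\tau_{S_G}=\tau_I$ from every $x\leq z$. This is clear if $S_G=I$. Otherwise $I\supset[z,z+\Delta]$, and the process must visit $[z,z+\Delta]$ before it visits $(z+\Delta,\infty)$.

The point $X_{\tau_I}$ lies in the closed window, where $G=g$. Therefore
\[V(x)\leq V_G(x)=H_IG(x)=H_Ig(x)\leq V(x),\qquad x\leq z.\]
As $I\subset I\cup M'\subset S_G$, we also have $\tau_{I\cup M'}=\tau_I$. This proves (A). Finally, if $x\leq z$ belongs to $S$, then $0<V_G(x)=g(x)\leq G(x)$. So $x\in S_G$, and hence $x\in I$. This proves (B).
\end{proof}

Let us see why this contains parts (A) and (B) of \cite[Theorem 3.2]{Mat} whenever the maximum point lies in the state space. Take a diffusion as in \cite{Mat}, with fundamental solutions $\psi_0$ and $\varphi_0$. Under the boundary conditions assumed there, $\xi=\frac12\log(\psi_0/\varphi_0)$ maps the state space onto $\R$.

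The function $V/\varphi_0$ is the least non-negative majorant of $g/\varphi_0$ that is concave as a function of $\psi_0/\varphi_0$; see \cite{DK,LZ}. It follows that $V=\sqrt{\psi_0\varphi_0}\;\tilde V\circ\xi$. Here $\tilde V$ is the value for standard Brownian motion with $r=\frac12$ and the reward defined by $\tilde g\circ\xi=g^+/\sqrt{\psi_0\varphi_0}$. The ratios are unchanged, since $\tilde g(\xi)e^{-\xi}=g^+/\psi_0$. So the diffusion theorem is the Brownian case of Theorem \ref{thm main}.

\subsection{Minor results}
The proofs of the next three statements are collected in Subsection \ref{subsec proofs}. The first shows that Theorem \ref{thm concave} has the right hypothesis. For a converse in the monotone setting, see \cite{HLY}.

\begin{corollary}\label{cor converse}
Let $g$ have compact support. Then $S$ is an interval for every L\'evy process and every $r>0$ if and only if $g$ is log-concave.
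\end{corollary}

To describe the stopping region near one boundary, log-concavity on one side is enough, whatever the size of the jumps.

\begin{corollary}\label{cor half}
Let $\kappa(\theta)\leq r$ and $m\in\R$. Suppose that $g(x)/e^{\theta x}$ is non-decreasing and log-concave on $(-\infty,m]$ and non-increasing on $[m,\infty)$. Then $S\cap(-\infty,m]$ is an interval containing $m$.
\end{corollary}

For regular jump laws, such as those of stable processes or of Kou's model, no condition on the shape of $g$ elsewhere is needed. The argument adapts a classical one for the support of an equilibrium measure \cite[Chapter IV]{ST}.

\begin{proposition}\label{prop CM}
Suppose that the L\'evy measure has a density $\pi$ such that $\pi(y)$ and $\pi(-y)$ are completely monotone in $y>0$. Let $g$ be bounded and uniformly continuous. If $g$ is log-concave on an interval $J$, then $S\cap J$ is an interval, possibly empty.
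\end{proposition}

\subsection{Extensions}
\subsubsection{Mean reversion}
Lemma \ref{lem key} and Theorem \ref{thm concave} use only the Feller property and the coupling \eqref{eq flow}, for $X$ and for $-X$. They therefore hold for
\[dX_t=\mu(X_t)\,dt+dL_t,\]
where $L$ is any L\'evy process and $\mu$ is non-increasing and Lipschitz. Indeed, two solutions driven by the same $L$ keep their order, and their distance does not increase. This includes Ornstein--Uhlenbeck processes with arbitrary jumps.

\subsubsection{Other discount rates}
If $\kappa(\theta)<\infty$, then $X$ is again a L\'evy process under the Esscher measure with parameter $\theta$. With $\rho(x)=g(x)e^{-\theta x}$,
\begin{equation}\label{eq esscher}
\E_x\left\{e^{-r\tau}g(X_\tau)\right\}=e^{\theta x}\,\E^\theta_x\left\{e^{-(r-\kappa(\theta))\tau}\rho(X_\tau)\right\}.
\end{equation}
Since $\rho$ is log-concave whenever $g$ is, Theorem \ref{thm concave} remains true for $r\leq0$, provided that $\kappa(\theta)<r$ for some $\theta$.

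\subsection{Proofs of the minor results}\label{subsec proofs}

\begin{proof}[Proof of Corollary \ref{cor converse}]
Sufficiency is Theorem \ref{thm concave}. Suppose that $g$ is not log-concave. Let $G$ be its least log-concave majorant and choose $x$ with $g(x)<G(x)$.

The number $G(x)$ is the supremum of $g(p)^\lambda g(q)^{1-\lambda}$ over the convex combinations $x=\lambda p+(1-\lambda)q$. A maximising sequence has a convergent subsequence. If its limit had $\lambda\in\{0,1\}$ or $p=q$, upper semicontinuity would give $G(x)\leq g(x)$. So the supremum is attained with $p<x<q$. The concave function $\log G$ then coincides on $[p,q]$ with the chord of $\log g$. If $\theta$ is the slope of this chord, then $p$ and $q$ maximise $g(y)e^{-\theta y}$ globally, while $x$ does not.

Let $X$ be standard Brownian motion. If $\theta\neq0$, take $r=\theta^2/2$. Theorem \ref{thm main}, or its mirror image, gives $p,q\in S$ and $x\notin S$. If $\theta=0$, then $p,q\in S$ for every $r$, whereas $V(x)\geq g(q)e^{-\sqrt{2r}(q-x)}>g(x)$ for small $r$.
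\end{proof}

\begin{proof}[Proof of Corollary \ref{cor half}]
By \eqref{eq esscher}, $S$ is the stopping region of the bounded reward $\rho$ under the Esscher measure, with rate $r-\kappa(\theta)$. It contains the maximum point $m$. If the rate is positive, apply Lemma \ref{lem key}. If it is zero, the value is the increasing limit of the values for positive rates. Then $S$ is the intersection of their stopping regions, and the lemma applies to each of them.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop CM}]
Let $T$ be an independent exponential time with rate $r$. By a theorem of Rogers \cite{Rog}, the two Wiener--Hopf factors of $X_T-X_0$ are mixtures of exponential laws on their respective half-lines, possibly with atoms at zero. Hence, apart from an atom at zero, $X_T-X_0$ has a density $u$ that is a mixture of exponentials on each half-line. On each half-line $u$ is thus log-convex or identically zero.

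The value $V$ is bounded, and it is continuous by \eqref{eq flow}. If the claim fails, there are $p<q$ in $S\cap J$ with $V>g$ on $(p,q)$. Let $V^\varepsilon$ be the convolution of $V$ with a smooth probability density supported by $[-\varepsilon,\varepsilon]$. Put $h=(r-\mathcal A)V^\varepsilon$, where $\mathcal A$ is the generator of $X$.

The function $h$ is bounded and continuous, and $h\geq0$ because translates of $V$ are $r$-excessive. It vanishes on $(p+\varepsilon,q-\varepsilon)$, because $e^{-rt}V(X_t)$ is a martingale until $X$ leaves $(p,q)$. On this smaller interval,
\[V^\varepsilon(x)=\frac1r\E_x\{h(X_T)\}=\frac1r\int_{\R\setminus(p+\varepsilon,q-\varepsilon)}h(y)u(y-x)\,dy,\]
which is log-convex by H\"older's inequality. Letting $\varepsilon\to0$ shows that $V$ is log-convex on $[p,q]$. As $g$ is log-concave there and equals $V$ at both ends, $V\leq g$ on $[p,q]$. This is a contradiction.
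\end{proof}

\section{Examples}\label{sec ex}

\begin{example}\label{ex laplace}
Here jumps destroy \eqref{eq ratio}, and Theorem \ref{thm concave} gives the solution without a verification argument. Let $r=1$, and let $X$ be compound Poisson with rate $3$ and jump density $p(y)=\frac12e^{-|y|}$. The roots of $\kappa(\theta)=r$ are $\pm\frac12$. Take $g(x)=e^{-|x|}$. Both ratios $g(x)/e^{\pm x/2}$ are maximal only at $0$, so the diffusion theorem would suggest $S=\{0\}$ and $V(x)=e^{-|x|/2}$.

We have $V=\max\{g,v\}$, where $v=\frac34\,p*V$ satisfies $v-v''=\frac34V$. Since $v\geq\frac34\,p*g=\frac38(1+|x|)g$, the set $S$ is bounded. By Theorem \ref{thm concave}, symmetry and continuity, $S=[-b,b]$ for some $b\geq0$.

Outside $S$ we have $v''=v/4$. Thus $v(x)=e^{-b}e^{-(|x|-b)/2}$ for $|x|\geq b$. Multiply $v-v''=\frac34g$ by $\cosh x$ and integrate over $[0,b]$, using $v'(0)=0$:
\[\tfrac34\int_0^be^{-x}\cosh x\,dx=e^{-b}\left(\sinh b+\tfrac12\cosh b\right).\]
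This reduces to $6b+e^{-2b}=9$, whose only non-negative root is $b\approx1.4916$. Hence $V(x)=e^{-b/2}e^{x/2}$ for $x\leq-b$, which is less than half of the value suggested by \eqref{eq ratio}.
\end{example}

\begin{example}\label{ex window}
The whole window in Assumption \ref{ass}(iii) is needed. Let $X$ be a Poisson process, so that $\Delta=1$, and write $\rho=g/\psi$. By \eqref{eq mart},
\[V(x)=\psi(x)\sup_{n=0,1,2,\dots}\rho(x+n).\]
Let $O$ be a non-empty open interval, as short as we like. In both cases below $M=\{0\}$, and $g$ agrees with a log-concave majorant everywhere except on $O$.

If $\overline O\subset(-1,0)$, take $\rho(x)=e^x\one_{(-\infty,0]\setminus O}(x)$. Then $S\cap(-1,0]=(-1,0]\setminus O$, so Theorem \ref{thm main}(B) fails.

If $\overline O\subset(0,1)$, take $\rho(x)=e^{-x}\one_{[0,\infty)\setminus O}(x)$. When $x+1\in O$ we have $V(x)>0$, but every rule that stops in $[-1,1]$ yields zero. So Theorem \ref{thm main}(A) fails.
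\end{example}

\section{Singular control problem}\label{sec control}

\subsection{Definitions}
A control is an adapted, non-decreasing, right-continuous process $Z$ with $Z_{0-}=0$. As in \cite{Mat}, a jump of the control earns the integral of $g$ over the states it crosses. At a common jump time the control acts after $X$. With $\sigma_y=\inf\{t\geq0\mid Z_t>y\}$, the payoff in \eqref{eq control} is thus
\begin{equation}\label{eq layers}
\int_0^\infty\E_x\left\{e^{-r\sigma_y}g(X_{\sigma_y}-y)\right\}dy.
\end{equation}
We write $W_f$ for the value when the marginal reward is $f$.

Let $\overline X_t=\sup_{s\leq t}X_s$. Reflection at $a\in\R$ is the control $Z^a=(\overline X-a)^+$. For it $\sigma_y=\tau_{(a+y,\infty)}$, so its payoff is
\[B_ag(x)=\int_{-\infty}^xH_{(a,\infty)}g(u)\,du.\]
We use this notation also for $a=-\infty$, where $B_{-\infty}g(x)=\int_{-\infty}^xg(u)\,du$. Since $B_ag(x)\geq\int_a^xg(u)\,du$ for $a<x$,
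\begin{equation}\label{eq lower}
B_{-\infty}g\leq\sup_{a\in\R}B_ag\leq W.
\end{equation}

Let $T$ be an independent exponential time with rate $r$. The following pathwise bound takes the place of It\^o's formula.

\begin{lemma}\label{lem control}
Suppose that $g(x)=\E_x\{h(\overline X_T)\}$ for all $x$, where $h$ is a bounded and Lebesgue integrable Borel function. Then, for all $x$ and all $a\in[-\infty,\infty)$,
\[W(x)\leq\E_x\left\{\int_{-\infty}^{\overline X_T}h^+(u)\,du\right\},\qquad B_ag(x)=\E_x\left\{\int_a^{a\vee\overline X_T}h(u)\,du\right\}.\]
\end{lemma}

\begin{proof}
Fix a control. On $\{\sigma_y<T\}$ put $Q_y=\sup_{\sigma_y\leq t\leq T}X_t-y$. By the strong Markov property and the lack of memory of $T$, the integrand in \eqref{eq layers} equals $\E_x\{h(Q_y);\,\sigma_y<T\}$.

As $\sigma_y$ is non-decreasing in $y$, we have $Q_y-Q_{y'}\geq y'-y$ for $y<y'$, whenever both are defined. Also $Q_y\leq\overline X_T$. So $y\mapsto Q_y$ has a $1$-Lipschitz inverse, and the image of Lebesgue measure under $Q$ is at most Lebesgue measure on $(-\infty,\overline X_T]$. This justifies Fubini's theorem and gives the bound on $W$.

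For $Z^a$, almost surely $\sigma_y<T$ exactly when $y<\overline X_T-a$, and then $Q_y=\overline X_T-y$. This gives the formula for $B_ag$. For $a=-\infty$ it follows directly from Fubini's theorem.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm barrier}
Let $X$ be any L\'evy process and let $g$ be log-concave.
\begin{enumerate}[(A)]
\item If $g(x)\to0$ as $|x|\to\infty$, there is $a^*\in[-\infty,\infty)$ such that $W=B_{a^*}g$ on $\R$.
\item In every case, $W(x)=\sup_{a\in\R}B_ag(x)$ for all $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(A)} Let $m$ be a maximum point of $g$. Suppose first that $g$ is positive and $C^1$, and that $g$ and $g'$ are bounded and integrable.

By the Wiener--Hopf factorisation \cite[Chapter VI]{Ber}, there are $d\geq0$ and a measure $\nu$ on $(0,\infty)$ with $\int(1\wedge y)\,\nu(dy)<\infty$ such that
\[\E_0\left\{e^{-\lambda\overline X_T}\right\}=\left(1+d\lambda+\int(1-e^{-\lambda y})\,\nu(dy)\right)^{-1},\qquad\lambda\geq0.\]
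(For a compound Poisson process this is the formula for a geometric sum of ladder heights.) In other words, $\overline X_T$ is distributed as a subordinator with drift $d$ and L\'evy measure $\nu$, observed at an independent exponential time with rate one. Dynkin's formula for this subordinator gives $g(x)=\E_x\{h(\overline X_T)\}$, where
\[h(x)=g(x)-d\,g'(x)-\int\big(g(x+y)-g(x)\big)\,\nu(dy).\]
The function $h$ is bounded and integrable, since the supremum norm and the $L^1$ norm of $g(\cdot+y)-g$ are both $O(1\wedge y)$.

By log-concavity, $g'/g$ and $g(\cdot+y)/g$ are non-increasing. Hence $h/g$ is non-decreasing. Moreover $h(m)\geq g(m)>0$. So there is $a\in[-\infty,m]$ with $h\leq0$ to the left of $a$ and $h\geq0$ to its right. Lemma \ref{lem control} and \eqref{eq lower} give $W=B_ag$.

For general $g$ as in (A), put
\[g_n(x)=\max_y\,g(y)\exp\left(-n\big(\sqrt{1+(x-y)^2}-1\big)\right),\qquad n\geq1.\]
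By upper semicontinuity $g_n\downarrow g$, and $m$ maximises every $g_n$. The function $\log g_n$ is finite, concave and $n$-Lipschitz, and it tends to $-\infty$ at both ends. At each point it is touched from below by a smooth function, so it is $C^1$. The first step therefore applies to $g_n$ and gives a barrier $a_n\leq m$.

Pass to a subsequence along which $a_n\to a^*\in[-\infty,m]$. For $j\leq n$,
\[W\leq W_{g_n}=B_{a_n}g_n\leq B_{a_n}g_j.\]
By Lemma \ref{lem control}, $B_ag_j(x)$ is finite and continuous in $a\in[-\infty,\infty)$. Hence $W\leq B_{a^*}g_j$. Dominated convergence gives $W\leq B_{a^*}g$, and \eqref{eq lower} gives equality.

\textbf{(B)} Apply (A) and \eqref{eq lower} to $g\one_{[-n,n]}$, and use monotone convergence.
\end{proof}

Near the boundary, the hypothesis of Theorem \ref{thm main} is again enough. Note that $g/\psi'$ and $g/\psi$ have the same maximum points.

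\begin{theorem}\label{thm control}
Let Assumption \ref{ass} hold. There is $a^*\in[z-\Delta,z]$ such that reflection at $a^*$ is optimal, among all controls, from every $x\leq z$. If $\Delta=0$, then $W(x)=\frac{g(z)}{\psi'(z)}\psi(x)$ for $x\leq z$.
\end{theorem}

\begin{proof}
Put $w=z-\Delta$ and $G_n=G\one_{[w-n,\,z+\Delta+n]}$. Theorem \ref{thm barrier}(A) gives $a_n$ with $W_{G_n}=B_{a_n}G_n$. We first show that $a_n$ can be taken in $[w,z]$. The ratio $G_n/\psi$ is non-decreasing up to $z$ and non-increasing afterwards.

If $a>z$, then \eqref{eq mart} gives $H_{(a,\infty)}G_n\leq G_n$ on $[z,\infty)$. By the strong Markov property at $\tau_{(z,\infty)}$, we get $H_{(a,\infty)}G_n\leq H_{(z,\infty)}G_n$ everywhere.

From $u\leq w$, the position at $\tau_{(w,\infty)}$ lies in $[w,z]$. So the equality in \eqref{eq mart} gives $H_{(w,\infty)}G_n(u)\geq G_n(u)$, and this is trivial for $u>w$. If $a<w$, the strong Markov property at $\tau_{(a,\infty)}$ now yields $H_{(a,\infty)}G_n\leq H_{(w,\infty)}G_n$. Thus moving $a_n$ to the nearest point of $[w,z]$ does not decrease the payoff.

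For $a\in[w,z]$ and $x\leq z$, the payoff $B_af(x)$ depends only on the values of $f$ on $[w,z+\Delta]$. There $g$ and all the $G_n$ agree. Consequently
\[W_{G_n}(x)=B_{a_n}G_1(x)\leq W_{G_1}(x)=B_{a_1}g(x).\]
By monotone convergence, $W(x)\leq W_G(x)=\sup_nW_{G_n}(x)\leq B_{a_1}g(x)$. So $a^*=a_1$ is optimal.

If $\Delta=0$, then $a^*=z$, and $H_{(z,\infty)}g=c\psi$ on $(-\infty,z]$. Integration gives $W=c\psi/\Phi$ there.
\end{proof}

\section{Connection between singular control and optimal stopping}\label{sec connection}

For a L\'evy process, the stopping problem associated with \eqref{eq control} is \eqref{eq stop} itself. The classical connection holds near the boundary if the stopping interval cannot be jumped over.

\begin{proposition}
Let Assumption \ref{ass} hold, let $I$ be as in Theorem \ref{thm main}, and put $a=\inf I$. If $(a,a+\Delta]\subset I$, and in particular if $\Delta=0$, then
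\[W(x)=\int_{-\infty}^xV(u)\,du,\qquad x\leq z.\]
\end{proposition}

\begin{proof}
The integrand in \eqref{eq layers} is at most $V(x-y)$, so $W(x)\leq\int_{-\infty}^xV(u)\,du$.

From a starting point $u\leq z$, the hypothesis gives $\tau_{[a,\infty)}\leq\tau_I\leq\tau_{(a,\infty)}$. For a fixed path of increments the two outer times agree for all but countably many $u$, since passage times are monotone in the level. By Fubini's theorem and Theorem \ref{thm main},
\[\int_{-\infty}^xV(u)\,du=\int_{-\infty}^xH_Ig(u)\,du=B_ag(x)\leq W(x).\qedhere\]
\end{proof}

When the interval can be jumped over, the connection may fail on a whole neighbourhood of the boundary.

\begin{example}
Take $X$, $r$ and $g$ from Example \ref{ex laplace}. The overshoot above a level is exponential with mean one and independent of the passage time. The factorisation
\[\frac{1}{1-\kappa(\theta)}=\frac{1-\theta}{1-2\theta}\cdot\frac{1+\theta}{1+2\theta}\]
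gives $\E_u\{e^{-\tau_{(a,\infty)}}\}=\frac12e^{(u-a)/2}$ for $u\leq a$. Hence $B_ag(x)=2k(a)e^{x/2}$ for $x\leq a$, where
\[k(a)=\tfrac12e^{-a/2}\int_0^\infty g(a+y)e^{-y}\,dy=
\begin{cases}\frac12\left(\frac12-a\right)e^{a/2},&a\leq0,\\[2pt] \frac14e^{-3a/2},&a>0.\end{cases}\]
Also $B_{-\infty}g(x)=e^x$ for $x\leq0$. Letting $x\to-\infty$, we see that the barrier in Theorem \ref{thm barrier}(A) is finite and maximises $k$. Thus $a^*=-\frac32$.

The stopping boundary satisfies $6b+e^{-2b}=9$, so $b<\frac32$. Therefore
\[W'(x)=e^{-3/4}e^{x/2}<e^{-b/2}e^{x/2}=V(x)\qquad\text{for all }x<-\tfrac32.\]
After a jump beyond $[-b,b]$ the stopper waits for the process to return, whereas the controller acts at once.
\end{example}

\end{document}
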